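# When Local Completeness Is Global: Complete Message Passing for 3D Molecular Graphs without Rotation Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

ComENet splits a molecule into local structures and the rotation angles that join them, and attributes global completeness to these angles. We ask when a network on a radius graph needs them. We study message passing in which an atom sees its own neighborhood up to rotation and sends only invariant scalars. We prove that it identifies every finite, locally three-dimensional molecule at a cutoff independent of the number of atoms. The same holds for every connected molecule with no three collinear atoms. If bonds have length at most $\ell$ and at most $q$ atoms are collinear, a cutoff of order $q\ell$ suffices, and this order is necessary even with rotation angles. Coordinates need not be generic, and all symmetries are allowed. When ComENet's reference nodes are unique and nondegenerate, the threshold is exactly $2\ell$ with or without rotation angles. Below it, two eight-atom conformers defeat every ComENet network. The result for locally three-dimensional molecules fails at every cutoff for periodic slabs and for reflection-invariant descriptors.

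## 1 Introduction

A network for 3D molecular graphs is complete if it separates molecules that are not related by a rigid motion. Wang et al. [1] approach completeness in two stages. The spherical coordinates $(d,\theta,\phi)$ of the neighbors of an atom describe its local structure. A rotation angle $\tau$ on each edge then describes how two local structures are joined. Their completeness statement concerns the list of these tuples, indexed by atoms.

A network, however, does not see the indices. It also usually runs on a radius graph, where neighborhoods overlap in many atoms. The two facts pull in opposite directions. Overlaps would make $\tau$ redundant if the shared atoms could be recognized. Without indices, even large overlaps may fit together in several ways. It is therefore unclear whether rotation angles are either necessary or sufficient for the network.

In this work, we study both questions as a function of the cutoff $c$. **Our contributions are the following.**

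(i). Without rotation angles, message passing identifies every finite molecule that is connected by tetrahedra of diameter at most $c/6$. It also identifies every connected molecule with at most $q$ collinear atoms once $c\ge 12q\ell$ (Theorem 1).

(ii). Any failure on a connected molecule forces a fragment of diameter greater than $c/4-\ell$ to lie on the axes of one finite rotation group (Corollary 1).

(iii). With unique, nondegenerate reference nodes, the exact threshold is $2\ell$, and rotation angles do not lower it (Theorem 2).

(iv). Finiteness, three-dimensionality, and sensitivity to chirality are each necessary for the first statement in (i), and the linear dependence on $q$ is optimal (Proposition 2).

**Relations with Prior Work.** The scheme we analyze is the invariant geometric Weisfeiler–Leman test (IGWL) of Joshi et al. [2], for the group $\mathrm{SO}(3)$. They show that it is weaker than its equivariant counterpart in general, and equally strong on fully connected graphs. They name dihedral features, including those of ComENet, and full connectivity as two remedies. Sverdlov and Dym [3] show that invariant message passing succeeds on suitable sparse graphs, provided the coordinates are generic. Distinct distances then act as atom indices. Theorem 1 uses no dihedral features between neighborhoods, no full connectivity, and no genericity. To our knowledge, it is the first such guarantee for scalar node features that allows arbitrary repeated and symmetric local structures.

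## 2 The Message Passing Scheme

### 2.1 Notations & Definitions

**Notations.** A *molecule* is a finite set $X\subset\mathbb R^3$ of $n$ atoms, each with a type. Two molecules are *congruent* if an element of $\mathrm{SE}(3)$ maps one onto the other and preserves types. For an atom $x$, let $B(x,r)$ be the set of atoms of its molecule at distance at most $r$ from $x$. The neighbors of $x$ in the radius graph are the other atoms of $B(x,c)$.

Given $\ell>0$, a *bond* is a pair of atoms at distance at most $\ell$. A set is *$\ell$-connected* if its bond graph is connected. A *connected cover* of $X$ is a family of subsets with union $X$ and connected intersection graph. A *tetrahedron* is a set of four non-coplanar atoms.

**Definition 1 (Solid molecule).** $X$ is *solid at scale $b$* if it has a connected cover by tetrahedra of diameter at most $b$.

For example, an alkane of any size is solid at scale $2\ell$, in any conformation where no carbon is coplanar with its four bonded atoms. Indeed, every bond extends to a tetrahedron inside the bonded neighborhood of a carbon.

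**Definition 2 (Axial set).** A set $T\subseteq X$ is *axial* if there is a nontrivial finite group $H$ of rotations about a common point such that $H\cdot T\subseteq X$ and every atom of $T$ lies on a rotation axis of $H$.

Collinear sets are axial, as the half-turn about their line shows.

### 2.2 Message Passing with and without Rotation Angles

ComENet [1] builds a frame at atom $i$ from its nearest and second nearest neighbors, the *reference nodes*. The tuple $(d_{ij},\theta_{ij},\phi_{ij})$ gives the position of $j$ in this frame. The rotation angle $\tau_{ij}$ is the dihedral angle of $(i^*,i,j,j^*)$. Here $i^*$ is the nearest neighbor of $i$ other than $j$, and $j^*$ is the nearest neighbor of $j$ other than $i$. Features start as functions of the type and are updated by

$$
\mathbf v_i'=G\Big(\mathbf v_i,\ \sum_{j\in\mathcal N_i}F(\mathbf v_j,d_{ij},\theta_{ij},\phi_{ij},\tau_{ij})\Big). \tag{1}
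$$

The output is a function of the multiset of final features.

We discard both $\tau$ and the choice of frame. What remains is *local refinement*, the IGWL test of [2]. The color $\chi_0(x)$ is the type of $x$. The color $\chi_{t+1}(x)$ is the $\mathrm{SE}(3)$-congruence class of $B(x,c)$, with $x$ marked and all atoms colored by $\chi_t$. Sec. 4 shows that Eq. (1) can compute these colors without $\tau$.

**Definition 3 (Identification).** A molecule $X$ with $n$ atoms is *identified at cutoff $c$* if every molecule $X'$ with the same multiset of colors $\chi_n$ is congruent to $X$.

No hypothesis is placed on the competitor $X'$.

### 2.3 Stable Colors and Anchors

Fix $X$ and $X'$ with the same multiset of colors $\chi_n$. Then $|X'|=n$. The colorings $\chi_0,\dots,\chi_n$ give successively finer partitions of $Z=X\sqcup X'$, each with at most $n$ classes. Hence $\chi_t$ and $\chi_{t+1}$ give the same partition for some $t<n$. In the completeness proofs, *color* means this $\chi_t$.

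Say that $g\in\mathrm{SE}(3)$ *matches at $x$ to radius $r$* if $gx$ is an atom of a specified target molecule, $X$ or $X'$, and $g$ maps $B(x,r)$ onto $B(gx,r)$ preserving colors. It then matches at each $y\in B(x,r)$ to radius $r-|x-y|$. The choice of $t$ gives the following property.

> **(S)** If $x,x'\in Z$ have the same color, some $g$ with $gx=x'$ matches at $x$ to radius $c$.

To identify $X$, it suffices to find a rigid motion that maps $X$ into $X'$ preserving colors. In particular, $X$ is identified if $X=B(x,c)$ for some $x$.

Let $\Gamma_r(x)$ be the group of rotations that fix $x$ and preserve the colored set $B(x,r)$. These groups shrink as $r$ grows. For $r\le c$, atoms of the same color have congruent $r$-balls and conjugate groups $\Gamma_r$. We call $x$ an *$r$-anchor* if $\Gamma_r(x)$ is trivial.

**Lemma 1.** *Let $r\le c$.*

1. *A motion that matches at an $r$-anchor to radius $r$ matches there to radius $c$.*
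2. *Suppose a set $A\subseteq X$ of $r$-anchors is connected by steps of length at most $c-r$, and every atom of $X$ is within $c$ of $A$. Then $X$ and $X'$ are congruent.*

*Proof.* Let $g$ match at the anchor $w$ to radius $r$. By (S), some $g'$ with $g'w=gw$ matches at $w$ to radius $c$. Then $g'^{-1}g\in\Gamma_r(w)$, so $g=g'$.

For the second claim, choose $g$ with target $X'$ that matches to radius $c$ at one atom of $A$. By the first claim, this property passes along each step. It thus holds throughout $A$, and $gX\subseteq X'$ with colors preserved. ∎

## 3 Merits of Local Completeness

### 3.1 Geometric Completeness

**Theorem 1.** *A molecule $X$ is identified at cutoff $c$ in each of the following cases.*

- **(a)** *$X$ is solid at scale $b$, and $c\ge 6b$.*
- **(b)** *$X$ is $\ell$-connected, no line contains more than $q$ atoms, and $c\ge 12q\ell$.*
- **(c)** *$X$ has a connected cover by non-axial sets of diameter at most $b$, and $c\ge4b$. If none of these sets is coplanar, $c\ge3b$ suffices.*

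*Proof.* We must find enough anchors, and deal with the regions that have none. The first step shows that stable colors determine a center. Call a nonempty subset of $X$ or of $X'$ a *clique* if its diameter is at most $c$.

**Lemma 2 (Centers).** *Let $u(x)$ be the average of $|y|^2$ over all atoms $y\in Z$ with the color of $x$. For every clique $Q$, there is a unique point $o(Q)$ in the affine hull $\operatorname{aff}Q$ such that $u(x)-|x-o(Q)|^2$ is constant on $Q$. Moreover:*

1. *Nested cliques with the same affine hull have the same center.*
2. *If a rigid motion $g$ maps $Q$ onto a clique and preserves colors, then $o(gQ)=g\,o(Q)$.*

Local symmetries fix the center, so their axes are determined. This lets us compose the symmetries of different atoms arbitrarily often, although each one is valid only on a small ball.

**Lemma 3 (Anchors or axes).** *Let $T\subseteq X$ be non-collinear with diameter at most $b$. Put $\rho=b$ if $T$ is not coplanar, and $\rho=2b$ otherwise. Suppose that $c\ge2\rho$ and that $T$ contains no $\rho$-anchor. Then there is a nontrivial finite group $H$ of rotations about a point $o$ with the following properties.*

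1. *Every atom of $T$ lies on an axis of $H$.*
2. *If $g$ matches at an atom of $T$ to radius $\rho$, then for every $h\in H$, the motion $gh$ maps $T$ into the target of $g$ preserving colors. In particular, $H\cdot T\subseteq X$, and $T$ is axial.*
3. *If $T$ is not coplanar, then $o=o(T)$.*

We also need two facts about rotation axes.

**Lemma 4.** *Let $H$ be a nontrivial finite group of rotations about $o$.*

1. *If four non-coplanar points of diameter at most $b$ lie on axes of $H$, then one of them is within $1.62b$ of $o$, and all are within $2.38b$.*
2. *If a finite $H$-invariant set lies on the axes of $H$ and has at most $q$ points on any line, it consists of at most $3q/2$ orbits.*

Lemmas 2–4 are proved in Appendices A.1–A.3. We now treat the three cases.

*Case (a).* Fix a connected cover by tetrahedra of diameter at most $b$. The union of two intersecting tetrahedra is a clique. By Lemma 2, all tetrahedra of the cover therefore have the same center $o$. Call a tetrahedron *bad* if it contains no $b$-anchor.

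Suppose there is a bad tetrahedron. By Lemmas 3 and 4, it has a vertex $x_0$ within $1.62b$ of $o$, and every vertex of every bad tetrahedron is within $2.38b$ of $o$. All these vertices are thus within $4b$ of $x_0$. If there is no bad tetrahedron, let $x_0$ be any atom.

Choose $g$ with target $X'$ that matches at $x_0$ to radius $c\ge6b$. Let $V$ be the set of atoms at which $g$ matches to radius $2b$. Then $V$ contains $x_0$ and every bad tetrahedron.

Now let $T$ be a tetrahedron of the cover that meets $V$ and contains a $b$-anchor $w$. Then $g$ matches at $w$ to radius $b$, hence to radius $c$ by Lemma 1. So $T\subseteq V$. Since the cover is connected, $V=X$, and $g$ is a congruence.

*Case (b).* We may assume that no ball $B(x,c)$ contains $X$. Put $N=\lfloor3q/2\rfloor$ and $b=2N\ell$, so that $c\ge4b$. Let $T_j(x)$ be the set of atoms at most $j$ bonds away from $x$. The set $T_N(x)$ has diameter at most $b$. It has at least $N+1>q$ atoms, so it is not collinear.

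Suppose first that every $T_N(x)$ contains a $2b$-anchor $w_x$. For each bond $xy$,
$$|w_x-w_y|\le b+\ell\le c-2b .$$
Lemma 1 then gives a congruence.

Otherwise, Lemma 3 applies to some $T=T_N(x)$ and provides a group $H$. Write $T_j=T_j(x)$. By Lemma 4, $H\cdot T$ has at most $N$ orbits. The $N+1$ nonempty sets
$$H\cdot T_0\subseteq H\cdot T_1\subseteq\dots\subseteq H\cdot T_N$$
are unions of orbits. Hence $H\cdot T_j=H\cdot T_{j+1}$ for some $j<N$.

Let $y\in T_j$ and $h\in H$. Since $B(y,\ell)\subseteq T_{j+1}$, the rotation $h$ maps $B(y,\ell)$ into $B(hy,\ell)$. The atoms $y$ and $hy$ have the same color, so these two balls have the same size. Therefore
$$B(hy,\ell)=hB(y,\ell)\subseteq H\cdot T_{j+1}=H\cdot T_j .$$
Thus $H\cdot T_j$ is closed under bonds, and $X=H\cdot T$. Choose $g$ with target $X'$ that matches at $x$ to radius $c$. By Lemma 3, it maps $H\cdot T$ into $X'$ preserving colors.

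*Case (c).* A non-axial set is not collinear. By Lemma 3, every set of the cover contains a $2b$-anchor. If no set is coplanar, every set contains a $b$-anchor. Anchors in intersecting sets are at most $2b$ apart, so Lemma 1 applies in both situations. ∎

Case (c) constrains every possible failure on a connected molecule.

**Corollary 1.** *Let $X$ be $\ell$-connected and $c\ge4\ell$. If $X$ is not identified, it contains an $\ell$-connected axial set of diameter greater than $c/4-\ell$.*

*Proof.* The diameter of $X$ exceeds $c$. Start from any bond and add bonded atoms one at a time, stopping just before the diameter exceeds $c/4$. Each addition raises the diameter by at most $\ell$, so the resulting set has diameter greater than $c/4-\ell$. These sets, one for each bond, form a connected cover. By Theorem 1(c), one of them is axial. ∎

### 3.2 The Exact Cutoff for Unique Reference Nodes

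Call an $\ell$-connected molecule *tie-free* if every atom with at least two bonds has a unique nearest atom and a unique second nearest atom, and is not collinear with them. This is the setting in which ComENet's frames at these atoms are unambiguous.

**Theorem 2.** *Every tie-free molecule is identified at every cutoff $c\ge2\ell$. For each $c\in[\ell,2\ell)$, there are two non-congruent tie-free molecules, with eight atoms and the same bond graph, on which every network of the form (1) gives equal outputs. All their rotation angles are well defined.*

*Proof.* Let $c\ge2\ell$. The case $n\le2$ is immediate. Otherwise, the atoms with at least two bonds form a connected subgraph, and every other atom is bonded to one of them. Each of them is an $\ell$-anchor, because a local symmetry fixes it and both of its reference nodes. Lemma 1 applies.

For the second claim, set $\ell=1$ and take a small $\varepsilon>0$. Let $X$ consist of the following atoms of one type:

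$$
\begin{aligned}
a_\pm&=(\pm\varepsilon,0,0),\\
j_1&=(0,0,-1+\varepsilon), & r_1&=j_1+(\varepsilon/2,0,-1+4\varepsilon), & s_1&=j_1+(0,\varepsilon,-1+3\varepsilon),\\
j_2&=(0,0,1-2\varepsilon), & r_2&=j_2+(\varepsilon/2,0,1-4\varepsilon), & s_2&=j_2+(0,\varepsilon,1-3\varepsilon).
\end{aligned}
$$

Let $R$ be the half-turn about the third coordinate axis. Obtain $X'$ by applying $R$ to $r_1$ and $s_1$. The sum of squared distances over unordered pairs grows by $5\varepsilon^2$, so the molecules are not congruent.

For small $\varepsilon$, the bond graph and the radius graph of either molecule consist of the triangles $\{r_k,s_k,j_k\}$ and $\{j_k,a_+,a_-\}$, for $k=1,2$. The reference nodes are as follows.

| Atom | $a_\pm$ | $j_k$ | $r_k$ | $s_k$ |
|---|---|---|---|---|
| Nearest | $a_\mp$ | $r_k$ | $s_k$ | $r_k$ |
| Second nearest | $j_2$ | $s_k$ | $j_k$ | $j_k$ |

On the edge $a_\pm j_k$, the rotation angle uses $a_\mp$ and $r_k$. All four atoms have second coordinate zero. At the height of $r_k$, the line $a_\pm j_k$ has first coordinate $\mp\varepsilon+O(\varepsilon^2)$, while that of $r_k$ has absolute value $\varepsilon/2$. So $a_\mp$ and $r_k$ lie on opposite sides of this line, and $\tau=\pi$ in both molecules. On every other edge the two references coincide, and $\tau=0$.

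The half-turn $R$ maps the neighborhood of $a_+$ to that of $a_-$. Each neighborhood in $X'$ is the image of the corresponding one in $X$ under the identity or $R$. All these maps preserve reference nodes and rotation angles, and change atom names only by exchanging $a_+$ and $a_-$. By induction on the layers, $a_+$ and $a_-$ have equal features, and each atom has the same feature in both molecules. ∎

The indexed lists of tuples of these two molecules differ, so the example does not contradict [1, Proposition 1]. The information is lost in the message passing, because $j_1$ cannot tell $a_+$ from $a_-$.

## 4 A Network without Rotation Angles

Local refinement can be realized inside Eq. (1) by a standard moment construction, in the spirit of the atomic cluster expansion [4]. We allow any right-handed orthonormal frame at each atom. Ties may be broken arbitrarily, and degenerate frames may be completed arbitrarily.

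**Proposition 1.** *Fix $n$ and $c'>c$. There is an $n$-layer network of the form (1), with cutoff $c'$, finite width, sum pooling, and no use of $\tau$, with the following properties. Its output is continuous in the coordinates and independent of the frames. On molecules with at most $n$ atoms, the output determines the multiset of colors $\chi_n$ at cutoff $c$.*

*Proof.* Encode types injectively as real numbers. Let $\mathbf x_{ij}$ be the vector with spherical coordinates $(d_{ij},\theta_{ij},\phi_{ij})$. Let $m$ list all monomials of degree at most $2n$ in its arguments, and put
$$M_i=\sum_{j}\max(c'-d_{ij},0)\;m(\mathbf v_j,\mathbf x_{ij}).$$
By polynomial interpolation, these moments separate measures supported on at most $n$ points. So $M_i$ determines the pairs $(\mathbf v_j,\mathbf x_{ij})$ with $d_{ij}<c'$.

A change of frame acts on $M_i$ by a linear representation of $\mathrm{SO}(3)$. For a real representation of a compact group, finitely many invariant polynomials separate the orbits [5]. Let $I$ list such polynomials, and set $\mathbf v_i'=(\mathbf v_i,I(M_i))$.

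This update does not depend on the frame. Evaluating it in one fixed frame shows that it is continuous. By induction, the feature after $t$ layers determines $\chi_t$. Finally, $\sum_i m(\mathbf v_i)$ determines the multiset of final features. ∎

On a compact family of $n$-atom molecules covered by Theorem 1, every continuous function invariant under rigid motions and relabeling is therefore a continuous function of this output. A polynomial readout approximates it uniformly. Each layer sends $O(nk)$ messages, where $k$ is the average degree of the radius graph.

## 5 Related Work

One line of work concerns *fully connected graphs*. Distance-based message passing is incomplete even there [6]. Completeness has been obtained with higher-order tests [7], with subgraph and directional networks [8], and recently with vector features [9]. In [7, 8], distances to the centroid are recovered from the full distance matrix. Lemma 2 provides a substitute when only a bounded neighborhood is visible. Configurations on rotation axes are also the exceptional case in [9], where they arise from Leech's classification of balanced sets.

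A second line concerns *sparse graphs*. Besides [2, 3], Hordan et al. [10] prove completeness of a finite-cutoff MACE model on a restricted class of point clouds, starting from the local environments recovered by one layer. LEFTNet [11] passes from local to global information by encoding transitions between frames. Our scheme transmits no frames.

Outside machine learning, Lemma 1 is the continuation argument of the *local theory of regular point systems* [12]. Its extension to several orbits uses a radius that grows with their number [13], whereas our cutoffs do not depend on the number of colors. The operator in the proof of Lemma 2 is familiar from local tangent space alignment [14] and affine rigidity [15]. The step we add is that it commutes with averaging over stable colors. The rods in Sec. 6 adapt the chains of [2]. The slabs resemble the layered sets used for lower bounds on the regularity radius [16].

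## 6 Ablation Study of the Hypotheses

**Proposition 2.** *For every cutoff $c$, each item below gives two non-congruent sets whose colors agree, under a bijection, in every round.*

1. ***Rods.*** *Two $\ell$-connected molecules with at most $q$ collinear atoms, whenever $\ell\le c<(q-1)\ell/3$. Networks of the form (1) also fail on them, for every deterministic treatment of ties and undefined angles that is invariant under rigid motions.*
2. ***Wheels.*** *Two molecules with connected covers by non-collinear triples of diameter at most $2$.*
3. ***Slabs.*** *Two infinite, doubly periodic sets that are solid at scale $2$.*
4. ***Tubes.*** *Two molecules that are solid at scale $2$, if refinement uses $\mathrm E(3)$-classes in place of $\mathrm{SE}(3)$-classes.*

*In each item, the sets remain non-congruent when reflections are allowed.*

The proof is in Appendix A.4. Item 1 and Theorem 1(b) show that the worst-case cutoff is $\Theta(q\ell)$, with or without rotation angles. Items 3 and 4 show that large three-dimensional overlaps do not by themselves imply completeness.

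For $c\ge12$, Theorem 1(a) separates the tubes of item 4 as soon as local descriptors are sensitive to chirality. Such descriptors can therefore be necessary in this scheme even for a reflection-invariant target, such as the diameter.

## 7 Conclusions, Limitations, and Outlook

For finite solid molecules, local completeness and scalar message passing give global completeness at a bounded cutoff. For general connected molecules, failure requires a large axial fragment. Rotation angles improve neither the exact threshold for tie-free molecules nor the order of the threshold in terms of collinear atoms.

These results concern expressivity, and are compatible with the empirical benefit of $\tau$ reported in [1]. The depth and width in Proposition 1 grow with $n$. We do not claim that the constants in Theorem 1 are optimal, and those in (a) and (b) give cutoffs larger than the ones commonly used. It remains open to find the best constants, and to decide whether spherical harmonics of bounded degree can replace complete local descriptors.

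## A Appendix

### A.1 Proof of Lemma 2

For a clique $Q$, let $P_Q$ be the orthogonal projection of $\mathbb R^Q$ whose kernel consists of the restrictions of affine functions. Define an operator on $\mathbb R^Z$ by
$$(Lf)(x)=\sum_{Q\ni x}\big(P_Q(f|_Q)\big)(x),$$
where the sum runs over cliques. It is symmetric, and $\langle f,Lf\rangle=\sum_Q\|P_Q(f|_Q)\|^2$. Hence $Lf=0$ exactly when $f$ is affine on every clique.

Let $\mathcal C\subseteq\mathbb R^Z$ be the space of functions of color, and put $s(x)=|x|^2$. We claim that
$$L\mathcal C\subseteq\mathcal C\qquad\text{and}\qquad Ls\in\mathcal C .$$

Let $x$ and $x'$ have the same color, and take $g$ from (S). Every clique containing $x$ lies in $B(x,c)$, and likewise for $x'$. So $Q\mapsto gQ$ is a bijection between the cliques containing $x$ and those containing $x'$. Composition with $g$ preserves affine functions, which gives
$$\big(P_{gQ}(f|_{gQ})\big)(x')=\big(P_Q((f\circ g)|_Q)\big)(x).$$
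If $f\in\mathcal C$, then $f\circ g=f$ on $Q$. If $f=s$, then $f\circ g-f$ is affine and is annihilated by $P_Q$. Summing over $Q$ gives $(Lf)(x')=(Lf)(x)$ in both cases, as claimed.

The function $u$ is the orthogonal projection of $s$ onto $\mathcal C$. Since $L$ is symmetric and preserves $\mathcal C$, it preserves $\mathcal C^\perp$. Therefore
$$L(s-u)\in\mathcal C\cap\mathcal C^\perp=\{0\}.$$
So $u-s$ is affine on each clique $Q$. Completing the square gives $u(x)=|x-o|^2+\kappa$ on $Q$ for some $o$ and $\kappa$. Projecting $o$ orthogonally onto $\operatorname{aff}Q$ changes only $\kappa$.

If $o,o'\in\operatorname{aff}Q$ both work, then $\langle x,o-o'\rangle$ is constant on $\operatorname{aff}Q$, which forces $o=o'$. The two stated properties follow from this uniqueness and from $u\in\mathcal C$. ∎

### A.2 Proof of Lemma 3

Let $S=\bigcup_{y\in T}B(y,b)$. If $T$ is not coplanar, or if $S$ is coplanar, put $U=T$ and $r=b$. Otherwise put $U=S$ and $r=2b$. In every case $T\subseteq U$ and $r\le\rho\le c/2$, and
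$$U\subseteq B(y,r),\qquad \operatorname{aff}U=\operatorname{aff}B(y,r)\qquad\text{for all }y\in T. \tag{2}$$
All balls of radius $r$ are cliques, and so is $U$. Put $o=o(U)$. This gives property 3.

Call $g\in\mathrm{SE}(3)$ a *placement* in $Y\in\{X,X'\}$ if it maps $U$ into $Y$ preserving colors. We claim that for every placement $g$ and every $y\in T\setminus\{o\}$,
$$\Gamma_r(gy)=g\,\Gamma_r(y)\,g^{-1}. \tag{3}$$
Here $g$ is not assumed to match on all of $B(y,r)$.

The atoms $y$ and $gy$ have the same color, so $B(y,r)$ and $B(gy,r)$ have affine hulls of the same dimension. The latter ball contains $gU$. By (2), it has the same affine hull as $gU$. By Lemma 2, its center is $go$, and every element of $\Gamma_r(gy)$ fixes $go$.

Thus $\Gamma_r(gy)$ consists of rotations about the line through the distinct points $go$ and $gy$. It is finite, since it acts faithfully on a finite non-collinear set. Applying this to the identity placement shows that $\Gamma_r(y)$ is a finite group of rotations about the line through $o$ and $y$. The two groups have the same order by (S). A finite group of rotations about a given line is determined by its order, which proves (3).

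For $\sigma\in\Gamma_r(y)$, Eq. (3) shows that $g\sigma=(g\sigma g^{-1})g$ is again a placement in $Y$. Let $H$ be the group generated by the $\Gamma_r(y)$ with $y\in T\setminus\{o\}$. It fixes $o$. By induction on word length, $gh$ is a placement in $Y$ for every placement $g$ in $Y$ and every $h\in H$.

In particular, every $h\in H$ is a placement in $X$. A rigid motion is determined by its restriction to the non-collinear set $U$, and there are finitely many maps $U\to X$. So $H$ is finite. By (2), a motion that matches at an atom of $T$ to radius $\rho$ is a placement. This proves property 2.

Finally, $\Gamma_r(y)\supseteq\Gamma_\rho(y)$ is nontrivial for each $y\in T$. Hence $H$ is nontrivial, and each atom of $T\setminus\{o\}$ lies on one of its axes. The point $o$ lies on all of them. This proves property 1. ∎

### A.3 Proof of Lemma 4

We use the classification of finite rotation groups [17]. Such a group is cyclic, dihedral, tetrahedral, octahedral, or icosahedral. It has at most three orbits of *axis rays*, meaning open half-lines from $o$ along its axes. In the three polyhedral groups, the only angles below $36^\circ$ between distinct axis rays are the following.

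| Group | Orders of the two axes | Angle |
|---|---|---|
| Octahedral | 2 and 3 | $35.26\ldots^\circ$ |
| Icosahedral | 2 and 3 | $20.905\ldots^\circ$ |
| Icosahedral | 2 and 5 | $31.71\ldots^\circ$ |

*Proof of part 1.* Normalize $o=0$ and $b=1$. If $o$ is one of the four points, the claim is clear, so assume it is not. The group is not cyclic, since the points are not collinear.

If the group is dihedral, both the main axis and its perpendicular plane contain one of the points. Each point is then orthogonal to another one, so all have norm at most $1$.

Now let the group be polyhedral. The points occupy at least three rays. Among these, two both have order two or both have higher order. By the table, two of the points, say $y$ and $z$ with $|y|\le|z|$, make an angle of at least $36^\circ$. For vectors $v,w$ at angle $\alpha$,
$$|v-w|^2=(|v|-|w|)^2+2|v||w|(1-\cos\alpha). \tag{4}$$
This gives $|y|\le1/(2\sin18^\circ)<1.62$.

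Suppose one of the points, $v$, has $|v|>2.38$. Then all four points have norm greater than $1.38$. If $v$ is on the ray of $y$, then (4) gives
$$|v-z|^2>2.38\cdot1.38\cdot0.38>1.$$
Otherwise the angle between $v$ and $y$ exceeds $20.9^\circ$, and
$$|v-y|^2>0.76^2+2.38\cdot1.38\cdot0.13>1.$$
Both contradict the diameter bound.

*Proof of part 2.* Let $\delta=1$ if the set contains $o$, and $\delta=0$ otherwise. For each orbit $i$ of axis rays, let $n_i$ be the number of points on one of its rays. The set has $\delta+\sum_i n_i$ orbits.

Reversing rays defines an involution $i\mapsto\bar i$, and counting points on an axis gives $n_i+n_{\bar i}+\delta\le q$. Summing over the at most three values of $i$ yields
$$\delta+\sum_i n_i\le\delta+\tfrac32(q-\delta)\le\tfrac32q. \qquad ∎$$

### A.4 Proof of Proposition 2

All atoms have the same type.

**Rods.** Take the atoms $(k\ell,0,0)$ for $0\le k<q$, together with $(0,\ell,0)$. Add $((q-1)\ell,\ell,0)$ to obtain $X$, or $((q-1)\ell,-\ell,0)$ to obtain $X'$. The diameters differ. The hypothesis forces $q\ge5$, so at most $q$ atoms are collinear.

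For an edge $ij$, the set $B(i,c)\cup B(j,c)$ has diameter at most $3c$ and cannot contain both off-axis atoms. Its indexed versions in the two molecules are therefore related by the identity or by the half-turn about the axis. All local structures and edge tuples agree, and so do all colors and features.

The remaining examples share one argument.

**Lemma 5.** *Let refinement use $\mathcal G\in\{\mathrm{SE}(3),\mathrm E(3)\}$. Let $K\subseteq\mathcal G$ be a group of symmetries of a locally finite set $X$, and let $R\in\mathcal G$. Let $\eta:\mathbb R^3\to\mathbb R$ be 1-Lipschitz with $\eta\circ R=\eta$. Suppose the wall $W=\{x\in X:|\eta(x)|\le c\}$ satisfies $RW=W$, and $Rw\in K\cdot w$ for all $w\in W$. Obtain $X'$ by applying $R$ to the atoms with $\eta>c$. Then corresponding atoms have equal colors in every round.*

*Proof.* Write $\chi_t'$ for the colors in $X'$. We show by induction that, for $x\in X$,
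$$\chi_t'(x)=\chi_t(x)\ \text{ if }\eta(x)\le c,\qquad \chi_t'(Rx)=\chi_t(x)\ \text{ if }\eta(x)\ge-c .$$
Both hold for $t=0$. Assume them for $t$.

If $\eta(x)\le0$, the $c$-ball about $x$ lies in $\{\eta\le c\}$, where the two colored sets coincide. This gives the first identity at $x$ for $t+1$. If $\eta(x)\ge0$, the ball lies in $\{\eta\ge-c\}$, where $R$ maps one colored set onto the other. This gives the second.

In the remaining cases $x\in W$. Colors in $X$ are $K$-invariant, so $x$, $Rx$, and $R^{-1}x$ have equal colors in $X$. If $\eta(x)>0$, the second identity at $R^{-1}x$ gives the first at $x$. If $\eta(x)<0$, the first identity at $Rx$ gives the second at $x$. ∎

Fix an integer $N>c$.

**Wheels.** Choose an integer $m\ge2\pi(2N+1)$. In the horizontal plane, place atoms at the radii $1,\dots,2N+1$ and the angles $2\pi k/m$. Add an atom at height $1$ above each atom of the innermost and outermost rings.

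Let $K$ be the group of vertical-axis rotations by multiples of $2\pi/m$. Let $R$ be the half-turn about the first coordinate axis, and let $\eta$ be the distance to the vertical axis minus $N+1$. Lemma 5 applies, and $X'$ has its outer added ring at height $-1$.

Distances between the two added rings increase and all other distances are unchanged, so the sets are not congruent. Radial, angular, and vertical steps have length at most $1$. Bent paths of two such steps give the required covers.

**Slabs.** Let
$$X=\big(\mathbb Z^2\times\{-N,\dots,N\}\big)\ \cup\ \big((\mathbb Z^2+(\tfrac14,0))\times\{-N-1,\,N+1\}\big).$$
Let $K$ be the horizontal integer translations, $R$ the half-turn about the vertical axis, and $\eta$ the height. Lemma 5 applies, and the top layer of $X'$ has offset $(-\tfrac14,0)$.

The minimum distance between the two extreme layers is $2N+2$ in $X$ and is larger in $X'$. Hence the sets are not congruent. To cover either set, take an atom, its two neighbors in the positive horizontal coordinate directions, and the atom nearest to it in an adjacent layer. These tetrahedra have diameter less than $2$ and form a connected cover.

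**Tubes.** On the unit cylinder about the vertical axis, place atoms at the angles $\pi k/3$ and the heights $-N,\dots,N$. At the heights $\pm(N+1)$, add rings with the angles $\pi k/3+\pi/12$.

Let $K$ be the group of vertical-axis rotations by multiples of $\pi/3$. Let $R$ be the reflection that negates angles, and let $\eta$ be the height. Lemma 5 applies with $\mathcal G=\mathrm E(3)$.

The end rings of $X$ contain atoms at opposite angles, so its diameter is $\sqrt{(2N+2)^2+4}$. The end rings of $X'$ are offset by $\pi/6$, so its diameter is smaller. To cover either set, take three consecutive atoms of a ring and the atom of an adjacent ring nearest to the middle one. These tetrahedra have diameter at most $\sqrt3$ and form a connected cover. ∎
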